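# On the size of linear relaxations that imply running intersection inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many linear inequalities are needed to enforce the running intersection inequalities of a rank-$r$ hypergraph $G=(V,E)$ when arbitrary auxiliary variables are allowed. We first prove that, for every $r\ge3$ and $\varepsilon>0$, there are hypergraphs for which every linear relaxation of the multilinear polytope that implies the inequalities with one neighbor has at least $(1-\varepsilon)\binom{r}{\lfloor r/2\rfloor}|E|$ inequalities. Hence the known upper bound $2^r|E|$ is optimal up to a factor $O(\sqrt r)$. We then show that describing the running intersection relaxation exactly costs more: its worst-case extension complexity is $\Theta(4^r|E|)$. For the flower relaxation it lies between $\Omega(3^r|E|)$ and $O(r^23^r|E|)$. All lower bounds are unconditional. Finally, we solve the separation problem over the running intersection relaxation in $O((4^r+3^r\log|E|)|E|)$ operations, improving the bound $O(r2^r|E|^2+2^{r^2}r^3|E|)$ of Del Pia, Khajavirad and Sahinidis.

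**Keywords** Multilinear polytope · Running intersection inequalities · Flower inequalities · Extension complexity · Separation algorithm

**Mathematics Subject Classification** 90C09 · 90C26 · 90C57

## 1 Introduction

A large family of valid inequalities can be used in two ways. One can generate its members as cutting planes, or one can add variables and write a smaller system that implies them all. In this paper we study the limits of both approaches for running intersection inequalities.

**Multilinear polytopes** Let $G=(V,E)$ be a hypergraph whose edges have at least two nodes and cover $V$. Its *rank* $r$ is the largest cardinality of an edge. The *multilinear polytope* is
$$\mathrm{MP}_G=\operatorname{conv}\Big\{z\in\{0,1\}^{V+E}: z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.$$
In a polynomial optimization problem, $r$ plays the role of the degree and $|E|$ that of the number of monomials. The valid inequalities for $\mathrm{MP}_G$ include, in increasing generality, the 2-link inequalities [4], the flower inequalities [5] and the running intersection inequalities [6].

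**Separation** In [8], Del Pia, Khajavirad and Sahinidis prove that separating flower inequalities is NP-hard when the rank is part of the input. They argue that applications typically have $|E|\gg 2^r$, and separate running intersection inequalities in $O(r2^r|E|^2+2^{r^2}r^3|E|)$ operations. Their implementation in `BARON` uses at most four neighbors per inequality and substantially reduces solution times. The recent study [9] still uses this algorithm for these inequalities.

**Extended formulations** Auxiliary variables can compress these families considerably. In [17], the authors give an example in which one new variable replaces quadratically many flower inequalities; see also [14] for the connection with recursive McCormick relaxations. The *complete edge relaxation* [7] has at most $2^r|E|$ inequalities and implies all running intersection inequalities [15].

We know of no matching lower bound. The exponential bounds of [11] concern the convex hull itself and do not apply to these relaxations, which have polynomial size for fixed rank. The closest result appears to be [2], where rectangle coverings give an $\Omega(n\log n)$ bound for stable set polytopes of $n$-node bipartite graphs. After complementing variables, their edge inequalities have the same form as the simplest flower inequalities. In our setting, however, the only available test points are products of at most $r$ binary variables.

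**Our contribution** The following table gives the worst-case number of inequalities in an extended formulation, over hypergraphs of rank $r$. The implied constants are absolute.

| The projection of the formulation | Lower bound | Upper bound |
|---|---|---|
| contains $\mathrm{MP}_G$ and satisfies all running intersection inequalities | $(1-\varepsilon)\binom r{\lfloor r/2\rfloor}\lvert E\rvert$ (Theorem 1) | $2^r\lvert E\rvert$ [7, 15] |
| is the flower relaxation | $\Omega(3^r\lvert E\rvert)$ (Theorem 2) | $O(r^23^r\lvert E\rvert)$ (Theorem 3) |
| is the running intersection relaxation | $\Omega(4^r\lvert E\rvert)$ (Theorem 2) | $O(4^r\lvert E\rvert)$ (Theorem 3) |

The first lower bound holds for $r\ge3$ and the other two for $r\ge7$, in each case for infinitely many hypergraphs of the given rank.

The first row applies to every linear relaxation that is at least as strong as the cuts of [8], however it is constructed. It already holds for the inequalities $z_f\le z_e$ with $e\subsetneq f$, and for these the binomial coefficient is best possible. The other rows show that the flower and running intersection relaxations are more expensive than the stronger complete edge relaxation, by a factor exponential in $r$. Four neighbors suffice to force the base 4.

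We also give a separation algorithm that is single-exponential in $r$ and nearly linear in $|E|$. Its main recursion is adapted from the junction tree algorithm of Kangas, Niinimäki and Koivisto [12].

**Organization** Section 2 contains the definitions and a covering bound. Section 3 treats arbitrary relaxations that imply running intersection inequalities, and Sect. 4 treats exact formulations. The separation algorithm and the upper bounds are in Sect. 5.

## 2 Running intersection inequalities and extended formulations

We mostly use the complemented variables $y=\mathbf 1-z$. The *standard linearization* $\mathrm{MP}^{\mathrm{LP}}_G$ is then given by
$$y_v\ge0\ \ (v\in V),\qquad y_v\le y_e\le 1\ \ (v\in e\in E),\qquad y_e\le\sum_{v\in e}y_v\ \ (e\in E).$$
For a sequence of sets $p_1,\dots,p_m$, let $N(p_k)=p_k\cap\bigcup_{i<k}p_i$. The sequence is a *running intersection ordering* if for each $k\ge2$ there is $j<k$ with $N(p_k)\subseteq p_j$.

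**Definition 1** ([6, 8]) Let $e_0,e_1,\dots,e_m$, $m\ge1$, be distinct edges. Suppose that the *traces* $p_k=e_0\cap e_k$, $k\ge1$, have at least two nodes, are pairwise incomparable, and form a running intersection ordering. Choose $w_k\in N(p_k)$ whenever this set is nonempty. The *running intersection inequality* with *center* $e_0$ and *neighbors* $e_1,\dots,e_m$ is
$$y_{e_0}\le\sum_{k=1}^m y_{e_k}-\sum_{k:N(p_k)\neq\emptyset}y_{w_k}+\sum_{v\in e_0\setminus\bigcup_k p_k}y_v. \tag{1}$$
If the traces are pairwise disjoint, it is a *flower inequality*.

We call the nodes in the last sum *uncovered*. Adding all inequalities (1) to $\mathrm{MP}^{\mathrm{LP}}_G$ gives the *running intersection relaxation* $\mathrm{MP}^{\mathrm{RI}}_G$. Adding only the flower inequalities gives the *flower relaxation* $\mathrm{MP}^{\mathrm F}_G$. For edges $e\subsetneq f$, the flower inequality with center $e$ and single neighbor $f$ reads $y_e\le y_f$. We call it a *nested inequality*.

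We need the following well-known property [3].

**Lemma 1** *Let $p_1,\dots,p_m$ be a running intersection ordering and let $|S|\ge2$. If every two elements of $S$ lie in a common $p_k$, then $S$ lies in some $p_k$.*

*Proof* If $S$ meets $p_m\setminus N(p_m)$, then $S\subseteq p_m$. Otherwise $m\ge2$ and $S\cap p_m\subseteq p_j$ for some $j<m$, so we can delete $p_m$ and use induction. ∎

The *extension complexity* $\mathrm{xc}(Q)$ of a polyhedron $Q$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. Equations are not counted. The next lemma is a form of the fractional rectangle covering bound [10, 20].

**Lemma 2** *Let $T$ be finite, and let $\ell_t$, $t\in T$, be affine functions whose minimum over a polyhedron $Q$ is zero. For each $t$, let $Y^t$ be a random point of $Q$ with $\ell_t(Y^t)>0$. Suppose that every $R\subseteq T$ satisfies*
$$\sum_{t\in R}\Pr\big[\ell_{t'}(Y^t)>0\ \ \forall t'\in R\big]\le\gamma. \tag{2}$$
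*Then $\mathrm{xc}(Q)\ge|T|/\gamma$.*

*Proof* Consider an extended formulation with inequalities $\sigma_j\ge0$, $j=1,\dots,s$. By linear programming duality, $\ell_t=\sum_j\lambda_{tj}\sigma_j$ on its solution set, with $\lambda_{tj}\ge0$. Let $R_j=\{t:\lambda_{tj}>0\}$.

At any preimage of $Y^t$, some $j$ with $t\in R_j$ has $\sigma_j>0$, and then $\ell_{t'}(Y^t)>0$ for all $t'\in R_j$. Hence each $t$ contributes at least one to the sum of the left-hand sides of (2) over $R_1,\dots,R_s$. This gives $|T|\le s\gamma$. ∎

## 3 Relaxations that imply running intersection inequalities

To imply all nested inequalities, it suffices to write $y_e\le y_f$ for the maximal edges $e$ strictly contained in each edge $f$. By Sperner's theorem, this takes at most $\binom r{\lfloor r/2\rfloor}|E|$ inequalities. We show that, in the worst case, no linear relaxation does better.

**Theorem 1** *For every $\varepsilon\in(0,1)$ and $r\ge3$, there are infinitely many rank-$r$ hypergraphs $G=(V,E)$ such that every polyhedron $Q\supseteq\mathrm{MP}_G$ that satisfies all nested inequalities has*
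$$\mathrm{xc}(Q)\ge(1-\varepsilon)\binom r{\lfloor r/2\rfloor}|E|.$$
*One of these hypergraphs has $|E|\le2^{Cr^3}$, where $C$ depends only on $\varepsilon$.*

*Proof* We construct a random hypergraph that is locally tree-like and apply Lemma 2 with $\gamma=1$.

**The hypergraph** Let $k=\lceil r/2\rceil$ and $D=\binom rk$. Let $m=C_02^r$, where $C_0$ is a large integer depending only on $\varepsilon$. Let $M=6m$, and let $q\ge M^{10r}$ be a prime.

The node set is $V=\{1,\dots,r\}\times\mathbb F_q$. A *small edge* is any set of $k$ nodes with distinct first coordinates. A *curve* is a set $\{(i,\pi(i)):1\le i\le r\}$, where $\pi$ is a polynomial over $\mathbb F_q$ of degree at most $k$. Each small edge lies in exactly $q$ curves, and any $k+1$ nodes lie in at most one curve. Keep each curve independently with probability $m/q$, and call the kept curves *large edges*. The set $E$ consists of all small and all large edges.

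Distances and paths refer to the bipartite graph that joins each large edge to the $D$ small edges it contains. For a small edge $e$, let $U(e)$ be the union of $e$ and all large edges within distance 3 of $e$. We call $e$ *good* if the following conditions hold.

- **(G1)** The ball of radius 6 around $e$ is a tree. Root it at $e$, and for a large edge $g$ let $\mathrm{new}(g)$ be the set of nodes of $g$ outside its parent. Then $e$ and the sets $\mathrm{new}(g)$ are pairwise disjoint.
- **(G2)** Every small edge $e'$ with $e'\subseteq U(e)$ and $e\subseteq U(e')$ is within distance 4 of $e$.

**Most small edges are good** Fix $e$. To *explore* a small edge $e'$ is to reveal which curves containing $e'$ are kept. Large edges not known before are *found through* $e'$. A node is *seen* if it lies in $e$ or in a large edge found so far. The exploration *fails* if it finds more than $M$ large edges, or finds one that contains a previously seen node outside $e'$. If $N$ nodes have been seen, the conditional probability of failure is at most
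$$\binom qM\Big(\frac mq\Big)^M+\frac{Nm}q\le 2^{-M}+\frac{Nm}q .$$

We proceed in two stages and stop at the first failure. In the first stage we explore the small edges at distance 0, 2 and 4 from $e$, in this order. In the second stage we take each small edge $e'\subseteq U(e)$ that is not within distance 4 of $e$. We explore $e'$, and then the other small edges inside the large edges just found.

Before a failure we have $|U(e)|\le r(1+M+M^2D)\le M^4$. So there are at most $3(MD)^2+M^{4k}(1+MD)\le M^{4r}$ explorations, and $N\le M^{4r+2}$. Since $r\le\log_2M$, a failure occurs with probability at most
$$M^{4r}\big(2^{-M}+M^{4r+3}/q\big)\le\delta:=2^{4(\log_2M)^2-M}+1/M .$$

Suppose that no failure occurs. Large edges found in the same exploration are disjoint outside the explored edge, and we order them arbitrarily. Then

> (∗) each large edge meets the nodes seen before it exactly in the small edge through which it was found.

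In the first stage, each large edge is therefore attached to the part of the graph already built by a single small edge. This proves (G1).

For (G2), let $e'\subseteq U(e)$ be a small edge that is not within distance 4 of $e$. No large edge within distance 3 of $e$ contains $e'$, and all others are found after $U(e)$ has been seen. By (∗), every large edge $g\supseteq e'$ is found through $e'$, and $g\cap U(e)=e'$.

Any other small edge $e''\subseteq g$ contains a node first seen with $g$. By (∗), the remaining large edges containing $e''$ are found through $e''$, so they too meet $U(e)$ only inside $e'$. Thus $U(e')\cap U(e)=e'$, and $e\not\subseteq U(e')$. This proves (G2).

Let $T$ be the set of pairs $(e,f)$ where $e$ is good and $f\supseteq e$ is a large edge. The number of large edges containing a given $e$ has mean $m$ and second moment at most $4m^2$. There are $Dq^k$ small edges and $q^{k+1}$ curves, so the Cauchy–Schwarz inequality gives
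$$\mathbb E|T|\ge Dq^km(1-2\sqrt\delta),\qquad\text{while}\qquad \mathbb E|E|=(D+m)q^k .$$
As $C_0$ grows, $\delta$ and $D/m$ tend to zero uniformly in $r$. Hence, for large $C_0$, some outcome satisfies $|T|\ge(1-\varepsilon)D|E|$. Fix this hypergraph. It has rank $r$ because $T\neq\emptyset$.

We have $q^k\le|E|\le2q^{k+1}$. Thus we obtain infinitely many hypergraphs as $q$ varies, and a prime $q\le2M^{10r}$ gives $|E|\le2^{Cr^3}$. It remains to prove that $\mathrm{xc}(Q)\ge|T|$.

**The random points** For $t=(e,f)\in T$ let $\ell_t=z_e-z_f$. This function is nonnegative on $Q$ and vanishes at $z=\mathbf 1$.

In the tree rooted at $e$, *select* all children of $e$ other than $f$. For each large edge at distance 3 below a selected child, toss an independent fair coin to decide whether it is selected too. Let $S\subseteq U(e)$ be the union of $e$ and the selected edges. Let $Y^t$ be the vertex of $\mathrm{MP}_G$ with $z_v=1$ exactly for $v\in S$. Then $\ell_{(e',f')}(Y^t)>0$ if and only if $e'\subseteq S$ and $f'\not\subseteq S$.

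By (G1), $S$ is the union of $e$ and the sets $\mathrm{new}(g)$ of the selected edges. Every child of a large edge $g$ meets $\mathrm{new}(g)$. Consequently, for $g$ within distance 3 of $e$, the set $S$ contains $g$ and all its children if $g$ is selected, and contains none of them otherwise. In particular, $\ell_t(Y^t)>0$.

Now let $t'=(e',f')\neq t$, where $e'$ is within distance 4 of $e$, and suppose that $\ell_{t'}(Y^t)>0$. Then $e'\ne e$, and the parent $g$ of $e'$ is selected. Hence $f'\neq g$, so $f'$ is a child of $e'$. There are two cases.

- If $e'$ is at distance 2, then $f'$ has a coin and is not selected.
- If $e'$ is at distance 4, then $g$ has a coin and is selected.

In either case, $t'$ *prescribes* the outcome of one coin, that of the large edge at distance 3 on the path from $e$ to $f'$.

**The covering bound** Let $R\subseteq T$. Discarding the members whose term in (2) is zero cannot decrease the other terms, so we may assume that all terms are positive. By (G2) and the previous step, the small edges of any two members are at distance 2 or 4. All paths considered below then lie in the ball of radius 6 around one member, which is a tree. The term of $t$ is at most $2^{-n_t}$, where $n_t$ is the number of distinct coins of $Y^t$ prescribed by the other members.

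If no two members are at distance 4, then $n_t=|R|-1$, and the sum is at most $|R|2^{1-|R|}\le1$.

Otherwise, let the small edge $c$ be the midpoint of a path of length 4 between two members. The small edge of every member is within distance 2 of $c$. Group the members with $e\neq c$ according to the large edge between $e$ and $c$. A member $(c,f)$, if there is one, forms a group by itself, which we associate with $f$. This $f$ differs from the large edges of the other groups, because it is a child of $c$ as seen from every other member. Let $K_1,\dots,K_J$ be the sizes of the groups.

Consider a member $t$ of group $j$ with $e\ne c$. Each other member $(e',f')$ of its group prescribes the coin of $f'$, a child of $e'\neq c$. Each other group prescribes the coin of its associated large edge, a child of $c$. These coins are distinct, so
$$n_t\ge (K_j-1)+(J-1).$$
The same bound holds if $e=c$, since then $K_j=1$ and $n_t=|R|-1$. The sum in (2) is therefore at most
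$$\sum_{j=1}^JK_j2^{1-K_j}\,2^{1-J}\le J2^{1-J}\le1 .$$
Lemma 2 now gives $\mathrm{xc}(Q)\ge|T|$. ∎

Nested inequalities are running intersection inequalities, and $\binom r{\lfloor r/2\rfloor}=\Theta(2^r/\sqrt r)$. Using also $\log|E|=O(r^3)$, we obtain the following.

**Corollary 1** *Among linear relaxations of $\mathrm{MP}_G$ that imply all running intersection inequalities, the complete edge relaxation has optimal worst-case size up to a factor $O(\sqrt r)$. No family of such relaxations has size $|E|\cdot\mathrm{poly}(r,\log|E|)$ for all hypergraphs.*

## 4 Exact formulations of the flower and running intersection relaxations

An exact formulation must also retain the fractional points of the relaxation. We show that these points can encode any nonnegative additive function on the addition table of a binary vector space. We first prove a covering bound for such functions, using random linear hashing in the spirit of [19].

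Let $\Gamma$ be a finite vector space over $\mathbb F_2$. Let $T\subseteq\Gamma^3$ be a set of triples that all have the same sum $a_1+a_2+a_3$. We call $\varphi:T\to\mathbb R$ *admissible* if it is nonnegative and has the form $\varphi(a)=\sum_{i=1}^3\varphi_i(a_i)$, with $\varphi_i:\Gamma\to[-\frac16,\frac16]$.

**Proposition 1** *There are random admissible functions $\varphi^t$, $t\in T$, with $\varphi^t(t)>0$, such that every $R\subseteq T$ satisfies*
$$\sum_{t\in R}\Pr[\varphi^t>0\text{ on }R]\le2^{47}.$$

*Proof* Let $W=W_1\oplus W_2\oplus W_3$, where each $W_i$ is a copy of $\mathbb F_2^3$. Define $\psi_j:W\to\mathbb R$ to be $-1$ on the nonzero vectors of $\bigcup_{i\ne j}W_i$, and $2$ elsewhere. For $b\in W^3$ with $b_1+b_2+b_3=0$, let $\psi(b)=\sum_j\psi_j(b_j)$.

We have $\psi\ge0$. Indeed, a negative value requires all three terms to be $-1$. Three nonzero vectors from the summands can add up to zero only if they lie in the same $W_i$, and then $\psi_i(b_i)=2$. Moreover, $\psi(0)=6$, and $\psi(b)=0$ whenever $b_i=0$ and the other two coordinates equal a nonzero vector of $W_i$.

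Let $L:\Gamma\to W$ be a uniformly random linear map, applied to triples coordinatewise, and set $\varphi^t(a)=\psi(L(a-t))/12$. Fix a nonempty $R\subseteq T$. Call $t\in R$ *isolated* if $\varphi^t>0$ on $R$, and let $I$ be the number of isolated triples. We must bound $\mathbb E I$.

A *line of direction $i$* is a set of all triples of $T$ with a given $i$th coordinate. Let $R_0\subseteq R$ be maximal with no two triples on a line, and let $\tau=|R_0|$. Then $3\tau$ lines cover $R$. For a pair $u=(u_1,u_2)$ of linear functionals on $W$, let
$$S_u=\sum_{a\in R_0}(-1)^{u_1(La_1)+u_2(La_2)}.$$
The difference $d$ of two distinct triples of $R_0$ has three nonzero coordinates with sum zero. Hence $d_1,d_2$ are linearly independent, and $(Ld_1,Ld_2)$ is uniform in $W^2$. It follows that $\mathbb ES_u^2=\tau$ for $u\ne0$.

If $t$ is isolated and $\psi(b)=0$, then no $a\in R_0$ has $(La_1,La_2)=(Lt_1+b_1,Lt_2+b_2)$. Fourier inversion at this point of $W^2$ gives $\sum_{u\neq0}|S_u|\ge S_0=\tau$. There are $2^{18}$ pairs $u$, so by the Cauchy–Schwarz inequality we always have
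$$I\le2^{18}\tau^{-2}\sum_{u\ne0}S_u^2\,I. \tag{3}$$

Fix $u\neq0$ and condition on $u_1\circ L$ and $u_2\circ L$, which determine $S_u$. Let $W'=\ker u_1\cap\ker u_2$. Then $L=L_0+L'$, where $L_0$ is a fixed map into a complement of $W'$, and $L'$ is a uniformly random linear map into $W'$.

Consider a line of direction $i$. Since $\dim W_i=3$, there is a nonzero $w\in W_i\cap W'$. Split the triples of $R$ on this line into at most $|W|/|W'|$ classes according to their image under $L_0$.

Let $t$ belong to a class with $n$ triples. Each other triple of the class differs from $t$ by some nonzero $d\in\ker L_0$ in both coordinates other than $i$. These vectors $d$ are distinct, so their images $Ld$ are uniform in $W'$ and pairwise independent. If $t$ is isolated, none of the images equals $w$. By the second moment method, this has probability at most
$$\frac1{1+(n-1)/|W'|}\le\frac{|W'|}n .$$
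Thus each class contributes at most $|W'|$ to the conditional expectation of $I$, and each line at most $|W|=2^9$. Hence $\mathbb E[S_u^2I]\le\tau\cdot3\tau\cdot2^9$, and (3) gives $\mathbb EI\le3\cdot2^{45}$. ∎

**Theorem 2** *Let $r\ge7$. Each of the following statements holds for infinitely many rank-$r$ hypergraphs $G=(V,E)$.*

*(i) Every polyhedron $Q\supseteq\mathrm{MP}^{\mathrm{RI}}_G$ that satisfies the running intersection inequalities with four neighbors has $\mathrm{xc}(Q)\ge2^{-62}\,4^r|E|$.*

*(ii) Every polyhedron $Q\supseteq\mathrm{MP}^{\mathrm F}_G$ that satisfies the flower inequalities with three neighbors has $\mathrm{xc}(Q)\ge2^{-62}\,3^r|E|$.*

*Proof* Let $n=r-6$ and $m\ge n$. Let $B$ be a set of $n$ nodes, and identify its subsets with vectors in $\mathbb F_2^n$. We write the elements of $\Gamma=\mathbb F_2^n\times\mathbb F_2^m$ as pairs $(X,\alpha)$. A *private* node is one that belongs to only one edge.

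In each part we define a set $T\subseteq\Gamma^3$ and, for each $a\in T$, an inequality of the stated type with slack $\ell_a$. For every admissible $\varphi$, we then find a point of the relaxation at which $(\ell_a)_{a\in T}$ is a positive multiple of $\varphi$. Taking $\varphi=0$ shows that each $\ell_a$ has minimum zero over $Q$. Lemma 2 and Proposition 1 then give $\mathrm{xc}(Q)\ge2^{-47}|T|$.

**Running intersection inequalities** Add three nodes $U=\{u_1,u_2,u_3\}$, and a *tag* node $v_{i,\alpha}$ for each $i\in\{1,2,3\}$ and $\alpha\in\mathbb F_2^m$. There are three kinds of edges.

- For each $\alpha_1+\alpha_2+\alpha_3=0$, a *main edge* $B\cup U\cup\{v_{1,\alpha_1},v_{2,\alpha_2},v_{3,\alpha_3}\}$.
- For each $i$ and $(X,\alpha)\in\Gamma$, a *petal* $g_i(X,\alpha)$, consisting of $X\cup(U\setminus\{u_i\})\cup\{v_{i,\alpha}\}$ and a private node.
- For each $C\subseteq B$, a *hub* $h(C)$, consisting of $C\cup U$ and a private node.

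The rank is $r$, and $4^m\le|E|\le5\cdot4^m$. Let $T$ consist of all triples $((X_i,\alpha_i))_{i=1}^3$ with sum $(B,0)$. Then $|T|=4^{n+m}\ge2^{-15}4^r|E|$.

For $a\in T$, each node of $B$ lies in one or in all three of the sets $X_i$. Let $C=X_1\cap X_2\cap X_3$. Take the main edge of $(\alpha_1,\alpha_2,\alpha_3)$ as center, and take $h(C)$ followed by the three petals $g_i(X_i,\alpha_i)$ as neighbors. The traces are pairwise incomparable. The trace of the $i$th petal meets the earlier traces in $C\cup(U\setminus\{u_i\})$, which lies in the trace of the hub. Choosing the nodes $w_k$ in $U$ gives a running intersection inequality, whose slack is $\ell_a$.

Given an admissible $\varphi$, define
$$x_e=23n\ \text{ for main edges},\qquad x_{g_i(X,\alpha)}=6n-|X|+\varphi_i(X,\alpha),\qquad x_{h(C)}=6n+2|C|.$$
Let $\eta=1/(46n)$, and set $y_v=\frac12$ for all nodes and $y_e=\frac12+\eta x_e$ for all edges. Since $\frac12<y_e\le1$, we have $y\in\mathrm{MP}^{\mathrm{LP}}_G$. Inequality (1) becomes
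$$\eta x_{e_0}\le\eta\sum_kx_{e_k}+\frac{\omega-1}2,$$
where $\omega\ge1$ is the number of uncovered nodes plus the number of empty sets $N(p_k)$.

This holds if $\omega\ge2$. If $\omega=1$, no node is uncovered, so $e_0$ has no private node and is a main edge. Every $x_e$ is at least $5n-\frac16$. Hence the inequality holds if some neighbor is a main edge, or if there are at least five neighbors.

In the remaining case, three petals $g_i(X_i,\alpha_i)$ cover the tags of $e_0$, and there is at most one further neighbor. Every two nodes of $U$ share a trace, so by Lemma 1 there is a fourth neighbor and it is a hub $h(C)$. If $v$ lies in two of the sets $X_i$, Lemma 1 applied to $U\cup\{v\}$ gives $v\in C$. Thus each node of $B\setminus C$ lies in exactly one $X_i$. The slack divided by $\eta$ is
$$\Big(n+2|C|-\sum_i|X_i|\Big)+\sum_i\varphi_i(X_i,\alpha_i).$$
The first term is a nonnegative integer. If it is positive, the slack is positive. If it is zero, then $C\subseteq X_i$ for all $i$, so the triple $a=((X_i,\alpha_i))_i$ lies in $T$ and the slack is $\eta\varphi(a)\ge0$. Therefore $y\in\mathrm{MP}^{\mathrm{RI}}_G$, and $\ell_a(y)=\eta\varphi(a)$ for all $a\in T$.

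**Flower inequalities** Now let the tags $V_{i,\alpha}$ be disjoint pairs of new nodes. The main edges are $B\cup V_{1,\alpha_1}\cup V_{2,\alpha_2}\cup V_{3,\alpha_3}$ with $\alpha_1+\alpha_2+\alpha_3=0$. The petal $g_i(X,\alpha)$ consists of $X\cup V_{i,\alpha}$ and a private node. There are no other edges, so $4^m\le|E|\le4\cdot4^m$.

Let $T$ consist of the triples with sum $(B,0)$ in which the $X_i$ are pairwise disjoint. Then $|T|=3^n4^m\ge2^{-15}3^r|E|$. Let $\ell_a$ be the slack of the flower inequality formed by the main edge and the three petals of $a$.

Given an admissible $\varphi$, let $y=x/5$, where $x$ equals $1$ on nodes, $\frac92$ on main edges, and $\frac32+\varphi_i(X,\alpha)\in[\frac43,\frac53]$ on $g_i(X,\alpha)$. Then $y\in\mathrm{MP}^{\mathrm{LP}}_G$. We check the flower inequalities in terms of $x$.

If the center is a petal, its private node and one neighbor already contribute $\frac73$ to the right-hand side. If the center and some neighbor are both main edges, the inequality is immediate.

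Otherwise the center is a main edge, and each of its tags is either covered by a petal or uncovered. If a tag is uncovered, the right-hand side is at least $2+\frac83>\frac92$. If all three are covered and there is any further term, it is at least $4+1>\frac92$. In the only remaining case, the three petals form a triple $a\in T$ and the slack is $\varphi(a)$. Hence $y\in\mathrm{MP}^{\mathrm F}_G$ and $\ell_a(y)=\varphi(a)/5$. ∎

## 5 Separation and matching upper bounds

Fix a point $y$ and a center $e_0$. For nonempty $P\subseteq e_0$, define
$$c(P)=\begin{cases}y_v&\text{if }P=\{v\},\\ \min\{y_e: e\in E\setminus\{e_0\},\ e\cap e_0=P\}&\text{if }|P|\ge2,\end{cases}\qquad d(P)=\min_{w\in P}(-y_w).$$
We set $d(\emptyset)=0$ and $\min\emptyset=\infty$. These are the best choices of a neighbor and of a node $w_k$, as in the separation system of [8].

A *scheme* is a running intersection ordering $p_1,\dots,p_m$ of pairwise incomparable nonempty sets with union $e_0$. Its *cost* is $\sum_k\big(c(p_k)+d(N(p_k))\big)$. The singletons of a scheme are disjoint from its other sets and represent uncovered nodes. Thus the least cost $\mu(e_0)$ of a scheme is the least right-hand side among the inequalities (1) centered at $e_0$ and the inequality $y_{e_0}\le\sum_{v\in e_0}y_v$.

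We compute $\mu(e_0)$ by the recursion of [12], adapted to these costs.

**Proposition 2** *Given the values $c(P)$, the number $\mu(e_0)$ can be computed with $O(4^r)$ additions and minima. For schemes of pairwise disjoint sets, $O(3^r)$ suffice.*

*Proof* Consider rooted trees whose vertices $k$ carry sets $p_k=S_k\cup A_k$, subject to two conditions. The sets $A_k$ are nonempty and partition $e_0$. The set $S_k$ is empty at the root, and elsewhere is a proper subset of the set carried by the parent. The cost of such a tree is $\sum_k(c(p_k)+d(S_k))$.

A scheme gives a tree of the same cost. We take $S_k=N(p_k)$ and $A_k=p_k\setminus S_k$, and as parent any $j<k$ with $S_k\subseteq p_j$. Incomparability gives $A_k\neq\emptyset$ and $S_k\ne p_j$.

Conversely, list the vertices of a tree with parents first. Then $N(p_k)=S_k$, so this is a running intersection ordering. No set lies in an earlier one, because $A_k\neq\emptyset$. Suppose that $p_j\subseteq p_k$ with $k>j$ minimal. Then $p_j\subseteq S_k\subsetneq p_i$ for the parent $i$ of $k$. This rules out $i=j$, the previous observation rules out $i<j$, and minimality rules out $i>j$. So the list is a scheme.

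For disjoint arguments contained in $e_0$, set $J(P,\emptyset)=0$ and, for $R\neq\emptyset$,
$$\begin{aligned}
F(S,R)&=d(S)+\min_{\emptyset\ne A\subseteq R}\big(c(S\cup A)+J(S\cup A,R\setminus A)\big),\\
H(P,R)&=\min_{S\subsetneq P}F(S,R),\\
J(P,R)&=\min_{\emptyset\ne A\subseteq R}\big(H(P,A)+J(P,R\setminus A)\big).
\end{aligned}$$
By induction on $|R|$, these are the least costs of, respectively, a subtree whose root has $S_k=S$, a subtree attached below $P$, and a forest attached below $P$, where in each case the sets $A_k$ partition $R$. Hence $\mu(e_0)=F(\emptyset,e_0)$.

The terms of each recurrence are indexed by three disjoint subsets of $e_0$, so there are at most $4^r$ of them. The values $d(P)$ take $O(2^r)$ minima.

For schemes of disjoint sets, use $J(\emptyset)=0$ and $J(R)=\min_{\emptyset\ne A\subseteq R}(c(A)+J(R\setminus A))$, which has at most $3^r$ terms. ∎

It remains to find the values $c(P)$ for all centers without inspecting all pairs of edges. Part (ii) below uses random colorings as in [1]. Related circuits for summation over disjoint sets are studied in [13].

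**Lemma 3** *The finite values $c(P)$, for all centers together, can be computed*

*(i) with minimizing edges, by a deterministic algorithm in $O(3^r|E|\log(2|E|))$ operations;*

*(ii) by a sequence of $O(r^23^r|E|)$ pairwise minima that depends only on $G$.*

*Proof* (i) Sort the edges by nondecreasing $y_e$. By radix sort, give equal subsets of different edges a common identifier, in $O(r2^r|E|)$ operations. Let $n_j(S)$ be the number of edges among the first $j$ that contain $S$. By inclusion–exclusion, the number of edges among the first $j$ with trace $P$ on $e_0$ is
$$\sum_{P\subseteq S\subseteq e_0}(-1)^{|S\setminus P|}n_j(S).$$
We subtract one if $e_0$ itself is counted. We seek the least $j$ for which the result is positive, if there is one.

Run the binary searches for all pairs $(e_0,P)$ in parallel. In each round, bucket the queries by $j$, and sweep over $j$ while updating the counters $n_j(S)$. A round costs $O(2^r|E|)$ operations for the updates and $O(3^r|E|)$ for the queries.

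(ii) Fix a set $P$ with $|P|\ge2$ that lies in $n\ge2$ edges, and let $s=r-|P|\ge1$. For each such edge $e$, let $\hat e$ be $e\setminus P$, padded with new private elements to size $s$. For each $e_0\supseteq P$ we need the minimum of $y_e$ over $\hat e\cap\hat e_0=\emptyset$. We show that $O(s^22^sn)$ minima suffice. This proves (ii), since $\sum_{P\subseteq e}2^{r-|P|}\le3^r$ for every edge $e$.

Suppose first that $n\le(2s)^{8s}$. Take $\lceil2\cdot4^s\ln(2n)\rceil$ independent uniform red–blue colorings of the elements. For each coloring, compute the minimum of $y_e$ over the edges with $\hat e$ entirely red, and pass it to every $e_0$ with $\hat e_0$ entirely blue. Each center takes the minimum of the values it receives.

Only disjoint pairs are linked in this way, and with probability at least $3/4$ all of them are. The expected number of minima is $O(2^sn\log n)=O(s^22^sn)$. By Markov's inequality, suitable colorings exist.

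Suppose now that $n>(2s)^{8s}$. Take $12s$ independent uniform colorings with $K=\lfloor n^{1/(2s)}\rfloor\ge(2s)^4$ colors. For each coloring, group the edges by the set of colors on $\hat e$, and compute the minimum in each group. Then, for each group, compute the minimum over the groups with a disjoint color set, and pass it to the members.

There are at most $K^s\le\sqrt n$ groups, so each coloring takes $O(n)$ minima. One coloring misses a given disjoint pair with probability at most $s^2/K\le1/(4\sqrt K)\le n^{-1/(4s)}$. All of them miss it with probability at most $n^{-3}$, so again suitable colorings exist. ∎

**Theorem 3** *Let $G=(V,E)$ have rank $r$. The separation problem over $\mathrm{MP}^{\mathrm{RI}}_G$ can be solved deterministically in $O((4^r+3^r\log|E|)|E|)$ operations. Moreover,*
$$\mathrm{xc}(\mathrm{MP}^{\mathrm{RI}}_G)=O(4^r|E|),\qquad \mathrm{xc}(\mathrm{MP}^{\mathrm F}_G)=O(r^23^r|E|).$$

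*Proof* To separate, first check the standard linearization. Then compute all $\mu(e_0)$ by Lemma 3(i) and Proposition 2, and test whether $y_{e_0}\le\mu(e_0)$. If the test fails, tracing back the minima gives a most violated inequality centered at $e_0$.

For the formulations, we turn the recursion into a linear system, as in [16]. Lemma 3(ii) and Proposition 2 give a fixed sequence of additions and minima that computes all $\mu(e_0)$ from linear functions of $y$. Infinite terms are determined by $G$ and are dropped.

Introduce a variable for each step. Write an equation for each addition, and replace each $\xi=\min(\xi',\xi'')$ by $\xi\le\xi'$ and $\xi\le\xi''$. By monotonicity, every variable is at most its true value, and the true values are feasible. Finally, bound each $y_{e_0}$ above by the variable for $\mu(e_0)$, and add the standard linearization.

This system projects onto $\mathrm{MP}^{\mathrm{RI}}_G$ and has $O((4^r+r^23^r)|E|)=O(4^r|E|)$ inequalities. Using only schemes of disjoint sets gives $\mathrm{MP}^{\mathrm F}_G$. ∎

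The same conversion applies to any fixed sequence of additions and minima that starts from affine functions of $y$ and computes the least slack of a running intersection inequality. By Theorem 2, such a procedure needs $\Omega(4^r|E|)$ steps in the worst case, so the recursion above is optimal in this class.

We close with the limits of these results. They do not bound the running time of arbitrary algorithms, and for the related problem of min-sum subset convolution the $3^n$ barrier has recently been broken [18]. In Theorem 1 the number of edges is much larger than $2^r$, so relaxations of size $\mathrm{poly}(r)\,|E|^2$ are not excluded. Finally, the constant in Theorem 2 is far too small to be informative for the ranks three and four tested in [8].
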